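\documentclass{article}

\usepackage{amsmath, times, amssymb, amsthm}
\usepackage{hyperref, url}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assumeone}{Assumption (A1)}
\newtheorem*{assumetwo}{Assumption (A2)}

\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\W}{\mathbf{W}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}

\begin{document}

\title{Convergence of pre-training in denoising autoencoders \\ by the mean value theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pre-training with denoising autoencoders is a classical way to initialize a deep network.
Ithapu, Ravi and Singh showed that stochastic gradient pre-training, stopped at random within $N$ iterations, has expected squared gradient $\mathcal{O}((d_hd_v)^{3/4}/\sqrt{N})$, where $d_h$ and $d_v$ count the hidden and visible units.
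We prove this theorem by applying the mean value theorem once, to one function of one real variable.
The proof needs no descent lemma, no variance estimate and no per-iteration inequality.
It gives the original constant and removes the original restriction on the stepsize.
The same argument covers varying stepsizes and gives the factor $\tau^{3/4}$ for sub-networks holding a fraction $\tau$ of the weights.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Training a deep network means minimizing a non-convex objective, and the outcome can depend heavily on the starting point.
One way to choose that point is to fit the layers one at a time on unlabeled data \cite{hinton2006, bengio2007}.
A denoising autoencoder (DA) fits a layer by asking it to recover its input from a corrupted copy \cite{vincent2010}.
Since this is done with stochastic gradients, it is natural to ask how many iterations a layer of a given size needs.
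Ithapu, Ravi and Singh \cite{ithapu2015} answered this question under Lipschitz assumptions on the individual weights, and later studied dropout in the same way \cite{ithapu2015dropout}.
Their main result, Corollary 3.4 of \cite{ithapu2015}, is the subject of this paper.

The proofs of such bounds that we know of begin with the \emph{descent lemma}, the quadratic upper bound for a function with Lipschitz gradient.
Ghadimi and Lan \cite{ghadimi2013}, who introduced the random stopping rule used here, apply it at every iteration.
They split the stochastic gradient into mean and noise, and absorb one of the resulting terms by restricting the stepsize.
The proof in \cite{ithapu2015} follows this route after estimating the variance and the Lipschitz constant of the gradient.
The simplest earlier argument known to us is the variant for bounded stochastic gradients, found in Reddi et al.\ \cite[Theorem 1]{reddi2016} and in course notes \cite{desa2019}.
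It already avoids the splitting and the stepsize restriction.
Written out for a DA, it converts the entrywise assumptions into norm bounds, proves the descent lemma, derives an inequality for each iteration, and sums these inequalities.

Our argument draws on two other ideas.
The first goes back to Landau \cite{landau1913}: a function that varies little, and whose slope changes slowly, has a small slope.
The second is to express the change of the objective over a step exactly, through the gradient at an intermediate point.
In non-smooth optimization, Zhang et al.\ \cite{zhang2020} and Cutkosky, Mehta and Orabona \cite{cutkosky2023} do this with a random point of each step, and Bianchi, Hachem and Schechtman \cite{bianchi2020} do it with a mean value theorem at each step.

The {\bf contribution} of this paper is a direct proof of the convergence theorem of \cite{ithapu2015}, with no auxiliary lemma (Theorem \ref{thm:conv}).
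We observe that the quantity to be bounded is, up to sign, the initial slope of a single deterministic function, to which Landau's idea applies.
The rate is not new, and neither are the facts that feed the proof: the oracle is unbiased, the objective is bounded below, and its gradient varies slowly.
Compared with the bounded-gradient argument, which is already short, the saving is that the descent lemma, the Lipschitz constant of the full gradient and the per-iteration inequality all disappear.
We then recover the sample size estimates and the distributed rate, and close with two examples that settle how the statements must be read.

\section{Preliminaries}
\label{sec:prelim}

We follow the notation of \cite{ithapu2015}.
A one-layer DA has a $d_h \times d_v$ weight matrix $\W$, and we write $n = d_hd_v$ for the number of weights.
A sample $\eta = \{\x, \tilde{\x}\}$ consists of a random input $\x \in [0,1]^{d_v}$ and a copy $\tilde{\x}$ in which each coordinate is independently set to $0$ with probability $\zeta$.
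With $\sigma$ the pointwise sigmoid, the loss and the objective are
\begin{equation}
\Loss(\eta;\W) = \| \x - \sigma(\W^T \sigma(\W\tilde{\x})) \|^2 ,
\qquad
f(\W) = \E_\eta\, \Loss(\eta;\W) .
\end{equation}
An uncorrupted bias coordinate may be included.
Matrices carry the Frobenius norm and inner product, and $\partial_{ij}$ is the derivative with respect to $\W_{ij}$.
The loss is smooth and $\eta$ ranges over a compact set, so $f$ is smooth and $\nabla f = \E_\eta \nabla_{\W} \Loss$.

The randomized stochastic gradient method (RSG) \cite{ghadimi2013} starts at a fixed $\W^1$, draws independent samples $\eta^1, \ldots, \eta^N$, and sets
\begin{equation}
\W^{k+1} = \W^k - \gamma_k G^k , \qquad G^k = \nabla_{\W} \Loss(\eta^k;\W^k) , \qquad k = 1, \ldots, N .
\end{equation}
It returns $\W^R$, where the index $R \in \{1,\ldots,N\}$ is drawn independently of the samples.
For a constant stepsize $\gamma$, the stopping distribution of \cite{ghadimi2013, ithapu2015} is uniform.
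We put $D_f = 2(f(\W^1) - \inf f)$.

\emph{High Level Idea.}
Take one more step from the output $\W^R$, and watch the expected objective along that step.
This curve starts with slope $-\E\|\nabla f(\W^R)\|^2$.
Its two ends are at almost the same height, because $R$ and $R+1$ have almost the same distribution.
It is almost straight, because the step is short.
Its initial slope must therefore be small.

\section{One-layer DA pre-training}
\label{sec:single}

We make two assumptions, with constants $L, L' > 0$.

\begin{assumeone}
$|\partial_{ij} \Loss(\eta;\W)| \le L$ for all $i$, $j$, $\eta$ and $\W$.
\end{assumeone}

\begin{assumetwo}
$|\partial_{ij} f(\W) - \partial_{ij} f(\hat{\W})| \le L' \|\W - \hat{\W}\|$ for all $i$, $j$, $\W$ and $\hat{\W}$.
\end{assumetwo}

The first says that the loss is $L$-Lipschitz in each weight, which is (A1) of \cite{ithapu2015}.
In that paper (A2) has $|\W_{ij} - \hat{\W}_{ij}|$ on the right, and the proof of its Lemma 3.1 applies it to arbitrary pairs of matrices.
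That condition implies ours with the same $L'$.

\begin{theorem}[\bf Convergence of one-layer DA]\label{thm:conv}
Assume (A1) and (A2). Let $N \ge 1$ and $D > 0$, and run RSG with uniform $R$ and the constant stepsize $\gamma = D/(\sqrt{N}(d_hd_v)^{3/4})$.
Then, with $\bar{D} = \frac{D_f}{D} + DL^2L'$,
\begin{equation}\label{eq:conv}
\E \|\nabla f(\W^R)\|^2 \le \bar{D}\, \frac{(d_hd_v)^{3/4}}{\sqrt{N}} .
\end{equation}
\end{theorem}

\begin{proof}
For $0 \le s \le \gamma$, let
\[
\varphi(s) = \E f(\W^R - sG^R), \qquad \text{so that} \qquad
\varphi'(s) = -\E \sum_{i,j} G^R_{ij}\; \partial_{ij} f(\W^R - sG^R) .
\]
Differentiation under the expectation is valid because, by (A1), each summand is bounded by $L^2$.

Given $R$ and $\W^R$, the sample $\eta^R$ is fresh, so $G^R$ has conditional mean $\nabla f(\W^R)$. Hence
\begin{equation}\label{eq:slope}
-\varphi'(0) = \E \|\nabla f(\W^R)\|^2 .
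\end{equation}
The values $\varphi(0)$ and $\varphi(\gamma)$ are the averages of $\E f(\W^k)$ over $1 \le k \le N$ and over $2 \le k \le N+1$. Hence
\begin{equation}\label{eq:level}
\varphi(0) - \varphi(\gamma) = \frac{f(\W^1) - \E f(\W^{N+1})}{N} \le \frac{D_f}{2N} .
\end{equation}
In each of the $n$ summands of $\varphi'(s)$, the first factor has absolute value at most $L$ by (A1).
The second differs from its value at $s=0$ by at most $L's\|G^R\| \le L's\sqrt{n}L$ by (A2). Hence
\begin{equation}\label{eq:straight}
\varphi'(s) - \varphi'(0) \le s\, n^{3/2} L^2 L' .
\end{equation}
By the mean value theorem and \eqref{eq:level}, some $s \in (0,\gamma)$ has $-\varphi'(s) \le D_f/(2N\gamma)$.
Adding \eqref{eq:straight} and using \eqref{eq:slope},
\[
\E \|\nabla f(\W^R)\|^2 \le \frac{D_f}{2N\gamma} + \gamma\, n^{3/2}L^2L'
= \Big( \frac{D_f}{2D} + DL^2L' \Big) \frac{n^{3/4}}{\sqrt{N}}
\le \bar{D}\, \frac{n^{3/4}}{\sqrt{N}} . \qedhere
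\]
\end{proof}

\emph{Remarks.}
This is Corollary 3.4 of \cite{ithapu2015} without its condition $D \le \sqrt{N} n^{1/4}/L'$.
For $D_f > 0$, the bound \eqref{eq:conv} is smallest at $D = \sqrt{D_f/(L^2L')}$, which is the sense in which the stepsize is called optimal there.
Assumption (A2) enters only in \eqref{eq:straight}.
It may be replaced by the conclusion that \cite{ithapu2015} draws from it, namely that $\nabla f$ is $\sqrt{n}L'$-Lipschitz, since \eqref{eq:straight} then follows from the Cauchy--Schwarz inequality.

The proof of the main theorem is complete, and we turn to the results that accompany it.
For varying stepsizes, it is enough to integrate \eqref{eq:straight} instead of using it at one point.

\begin{proposition}[\bf Expected gradients with varying stepsizes]\label{thm:vary}
Assume (A1) and (A2). Let $\gamma_1, \ldots, \gamma_N$ be any positive stepsizes, and let $\Pr(R=k)$ be proportional to $w_k$, where $0 < w_k \le 2\gamma_k$. Then
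\begin{equation}\label{eq:vary}
\E \|\nabla f(\W^R)\|^2 \le \frac{D_f + n^{3/2}L^2L' \sum_{k=1}^N \gamma_k^2}{\sum_{k=1}^N w_k} .
\end{equation}
\end{proposition}

\begin{proof}
Let $\varphi(s) = \sum_k \E f(\W^k - s\gamma_k G^k)$ for $0 \le s \le 1$.
The reasons given for \eqref{eq:slope}--\eqref{eq:straight} now yield
\[
-\varphi'(0) = \sum_k \gamma_k \E\|\nabla f(\W^k)\|^2 , \qquad
\varphi(0) - \varphi(1) \le \frac{D_f}{2} , \qquad
\varphi'(s) - \varphi'(0) \le s\, n^{3/2}L^2L' \sum_k \gamma_k^2 .
\]
Integrate the third relation over $[0,1]$ and add the second.
This bounds $-2\varphi'(0)$ by the numerator in \eqref{eq:vary}.
By the first relation, $\sum_k w_k \E\|\nabla f(\W^k)\|^2 \le -2\varphi'(0)$. Divide by $\sum_k w_k$.
\end{proof}

\emph{Remarks.}
For a constant stepsize, the choice $w_k = 2\gamma$ halves the right side of \eqref{eq:conv}.
The choice $w_k = 2\gamma_k - L'\sqrt{n}\gamma_k^2$, with $\gamma_k < 2/(L'\sqrt{n})$, gives Lemma 3.2 of \cite{ithapu2015}.
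It also gives Lemma 3.3 there, in which the stepsizes are non-increasing and below $1/(L'\sqrt{n})$.
In that case the ratios $\gamma_k^2/w_k$ are non-increasing, so the bound \eqref{eq:vary} is non-increasing in $N$.
Since $w_k \ge \gamma_k$, it tends to $0$ when $\sum \gamma_k = \infty$ and $\sum \gamma_k^2 < \infty$.

A guarantee with high probability comes from repeating the run. This step is the same as in \cite{ghadimi2013, ithapu2015}.

\begin{definition}[\bf $(\epsilon,\delta)$-solution]
Let $\epsilon > 0$ and $0 < \delta < 1$. The outputs $\W^{R_1}, \ldots, \W^{R_C}$ of $C$ runs form an $(\epsilon,\delta)$-solution if
$\Pr\big( \min_c \|\nabla f(\W^{R_c})\|^2 \ge \epsilon\bar{D} \big) \le \delta$.
\end{definition}

\begin{corollary}[\bf Sample size of one-layer DA]\label{thm:samp}
Let $r > 1$. In the setting of Theorem \ref{thm:conv}, $C$ independent runs give an $(\epsilon,\delta)$-solution whenever
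\begin{equation}
C \ge \frac{\log(1/\delta)}{\log\sqrt{r}} \qquad \text{and} \qquad N \ge \frac{r (d_hd_v)^{3/2}}{\epsilon^2} .
\end{equation}
\end{corollary}

\begin{proof}
By \eqref{eq:conv} and Markov's inequality, one run has $\|\nabla f(\W^R)\|^2 \ge \epsilon\bar{D}$ with probability at most $n^{3/4}/(\epsilon\sqrt{N}) \le r^{-1/2}$.
All $C$ runs do so with probability at most $r^{-C/2} \le \delta$.
\end{proof}

In the accounting of \cite{ithapu2015}, a data instance serves $t$ oracle calls on average, so the sample size is $S = N/t$.
The condition on $N$ then reads $S \ge r(d_hd_v)^{3/2}/(t\epsilon^2)$, as in Corollary 3.5 there.

\section{Distributed DA pre-training}
\label{sec:dist}

In the distributed scheme of \cite{ithapu2015}, $B$ sub-DAs share the matrix $\W$.
Each one owns the $\tau n$ weights attached to some $\tau d_v$ visible units, and we take $\tau d_v$ to be an integer.
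These sets of units may overlap. If they are drawn at random beforehand, we condition on them.
The sub-DAs take $N$ steps each, in turn, and each starts where the previous one finished.

We number all the steps $k = 1, \ldots, BN$, and let $P_k$ set to zero the entries that are not owned by the sub-DA active at step $k$.
The update is still $\W^{k+1} = \W^k - \gamma G^k$, but the oracle now satisfies
\begin{equation}\label{eq:oracle}
G^k = P_k G^k , \qquad |G^k_{ij}| \le L , \qquad \E(G^k \mid \W^k) = P_k \nabla f(\W^k) .
\end{equation}
Under (A1), this holds for $G^k = P_k \nabla_{\W}\Loss(\eta^k;\W^k)$.
The convergence proof in \cite{ithapu2015} likewise treats a sub-DA as a problem in $\tau n$ unknowns with an unbiased oracle.
The gradient it controls is thus $P_k \nabla f$, the gradient in those unknowns, although it is written $\nabla_{\W} f$ there.
Gradients restricted in this way also appear in the analysis of masked training \cite{mohtashami2021}.
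We neither use nor reprove Lemma 4.1 of \cite{ithapu2015}, which motivates the scheme and the choice of $B$; the next result holds for every $B$.

\begin{theorem}[\bf Convergence of distributed DA]\label{thm:dist}
Assume (A1), (A2) and \eqref{eq:oracle}. Let $D > 0$ and $\gamma = D/(\sqrt{N}(\tau d_hd_v)^{3/4})$, and let $R$ be uniform on $\{1, \ldots, BN\}$ and independent of the run.
Then, with $\bar{D} = \frac{D_f}{BD} + DL^2L'$,
\begin{equation}\label{eq:dist}
\E \|P_R \nabla f(\W^R)\|^2 \le \bar{D}\, \frac{(\tau d_hd_v)^{3/4}}{\sqrt{N}} .
\end{equation}
\end{theorem}

\begin{proof}
Take $\varphi(s) = \E f(\W^R - sG^R)$ again.
By \eqref{eq:oracle},
\[
-\varphi'(0) = \E\langle \nabla f(\W^R), P_R \nabla f(\W^R) \rangle = \E\|P_R \nabla f(\W^R)\|^2 .
\]
There are $BN$ steps, so \eqref{eq:level} holds with $BN$ in place of $N$.
At most $\tau n$ entries of $G^R$ are nonzero, so \eqref{eq:straight} holds with $\tau n$ in place of $n$.
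The mean value theorem gives $-\varphi'(0) \le D_f/(2BN\gamma) + \gamma(\tau n)^{3/2}L^2L'$, and substituting $\gamma$ gives \eqref{eq:dist}.
\end{proof}

\begin{corollary}[\bf Sample size of distributed DA]\label{thm:sampdist}
Let $r > 1$. In the setting of Theorem \ref{thm:dist}, $M$ independent runs of the scheme give an $(\epsilon,\delta)$-solution for the gradients $P_R\nabla f(\W^R)$ whenever
$M \ge \log(1/\delta)/\log\sqrt{r}$ and $N \ge r(\tau d_hd_v)^{3/2}/\epsilon^2$.
\end{corollary}

\begin{proof}
By \eqref{eq:dist} and Markov's inequality, each run fails with probability at most $r^{-1/2}$, and $r^{-M/2} \le \delta$.
\end{proof}

These are the factors $\tau^{3/4}$ and $\tau^{3/2}$ of Corollaries 4.2 and 4.3 in \cite{ithapu2015}.

\section{Examples}
\label{sec:examples}

The notation of \cite{ithapu2015} admits a second reading in two places.
We check that the bounds are false under those readings, so nothing was lost by stating them as above.
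Both examples use $\W^1 = 0$, $\zeta = 1$ and no bias coordinate.
Every hidden unit then equals $\frac12$, and with $z_j = \frac12 \sum_i \W_{ij}$ we have
\[
\Loss = \sum_j (\x_j - \sigma(z_j))^2 , \qquad
\partial_{ij}\Loss = (\sigma(z_j) - \x_j)\,\sigma'(z_j) , \qquad
|\partial_{ij}\Loss| \le 1 , \qquad |\partial_{ij}^2 \Loss| \le 1 .
\]

\paragraph{\it Is it enough to vary one weight at a time in (A2)?}
Suppose that (A2) were required only for matrices that differ in the entry $(i,j)$ alone. Then we could take $L = L' = 1$.
Let $d_v = 1$ and $d_h = n$, and let $\x$ be uniform on $\{0,1\}$.
Then $f = \frac14 + (\sigma(z_1) - \frac12)^2$, so $D_f = 0$.
Take $N = 2$ and $\gamma = 16/n$, which meets the stepsize condition of \cite{ithapu2015} for $n \ge 256$.
The entries of $G^1$ all equal $\frac18$ or all equal $-\frac18$, so the first step moves $z_1$ to $\pm 1$.
There every partial derivative of $f$ has absolute value $c = (\sigma(1) - \frac12)\sigma'(1) > 0$.
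The left side of \eqref{eq:conv} is $c^2 n/2$ and the right side is $16\sqrt{n}$, so the bound fails for large $n$.

\paragraph{\it Does the distributed bound hold for the full gradient?}
Let $d_h = 1$, $d_v = 2$, $\tau = \frac12$ and $\x = (1,1)$.
Both assumptions hold with $L = L' = 1$, even in the stronger form used in \cite{ithapu2015}.
While the first sub-DA runs, the other weight stays at $0$, where its partial derivative is $-\frac18$.
Hence $\E\|\nabla f(\W^R)\|^2 \ge 1/(64B)$ for every $N$.
For fixed $B$ and $D$, the right side of \eqref{eq:dist} tends to $0$ as $N$ grows, so $P_R$ cannot be dropped.

\section{Conclusion}
\label{sec:con}

The expected squared gradient at the output of RSG is the initial rate at which the expected objective falls along one further step.
Bounding this rate by the mean value theorem proves the convergence theorem of \cite{ithapu2015} for every constant stepsize.
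The proof also shows where the size of the network enters.
Inequality \eqref{eq:straight} sums $n$ terms, each of which drifts by at most a multiple of $\sqrt{n}$, and balancing the stepsize takes the square root of $n^{3/2}$.
Updating only $\tau n$ weights changes this count and gives the factor $\tau^{3/4}$.

\end{document}
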